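# Sharp Limits on Approximating the SSQCOR and GENVAR Criteria of Multiset Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiset canonical correlation analysis picks one linear combination from each of $m$ sets of variables and scores the resulting correlation matrix. Rupnik, Skraba, Shawe-Taylor and Guettes approximated the sum of correlations within a constant factor by semidefinite programming, and left open the complexity of Kettenring's other criteria. Two of these are eigenvalue problems. We show that the remaining two, the sum of squared correlations (SSQCOR) and the generalized variance (GENVAR), are NP-hard to approximate within any constant. Using the Unique Games Theorem, we also find the exact thresholds. For inputs of condition number at most $h$, they are the Kantorovich constant $(h+1)^2/(4h)$ for SSQCOR and Specht's ratio for the $m$-th root of GENVAR. Every feasible point attains these factors, so in the worst case no efficient method improves on an arbitrary choice of canonical vectors. Finally, we treat regularized inputs and views of bounded dimension.

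## 1 Introduction

Measurements of one object often come in several groups, or views. Canonical correlation analysis (CCA) relates two views by finding the most correlated pair of linear combinations. With $m$ views, choosing one combination per view produces an $m\times m$ correlation matrix $R$. The variants of multiset CCA (MCCA) differ in how they measure the distance of $R$ from the identity.

Rupnik, Skraba, Shawe-Taylor and Guettes [23] studied the sum of the entries of $R$ (SUMCOR). They proved that maximizing it is NP-hard, and that its optimum is at least $2/\pi$ times the value of a semidefinite relaxation. They proposed the complexity of the other criteria as future work. Their hardness proof uses one-dimensional views, where only signs are chosen. It gives no information on $\|R\|_F^2$ (SSQCOR) or $\det R$ (GENVAR), which do not depend on signs.

In this paper we show that the constant factor guarantee extends to neither criterion. The eigenvalues of $R$ have mean $1$ and lie between the extreme eigenvalues of the whitened input matrix $A$. We prove that it is NP-hard to tell whether almost all of them can be pushed to these extremes, or almost all stay near $1$ for every choice of canonical vectors.

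The results are the following.

- SSQCOR and GENVAR are NP-hard to approximate within any constant (Theorems 3.7 and 4.1). They admit no approximation scheme even for two-dimensional views, unless P = NP (Proposition 4.5).
- For every convex spectral criterion, it is NP-hard to improve on the elementary bound given by the extreme eigenvalues of $A$ (Theorem 3.9). If $A$ has condition number at most $h$, the exact thresholds for $\|R\|_F^2$ and $(\det R)^{1/m}$ are, respectively (Corollary 3.10),
$$\frac{(h+1)^2}{4h}\qquad\text{and}\qquad\frac{(h-1)\,h^{1/(h-1)}}{e\ln h}.$$
- With shrinkage parameter $\kappa\le1/2$, every feasible point approximates the minimum determinant within $\kappa^{-m}$. The factor $\kappa^{-(1-\delta)m}$ is NP-hard for each $\delta>0$ (Theorem 4.1).
- For views of dimension $n$, SSQCOR can be approximated within $\min\{n,\sqrt m\}$. A factor of order $n/\log^2n$ is NP-hard, and the factor $2^{(\log m)^{1-\delta}}$ is hard under quasi-polynomial reductions (Section 4.2).

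The exact thresholds and the $n/\log^2 n$ bound use the Unique Games Theorem from the recent preprint [20]. Without it, they hold under Khot's conjecture [12]. The other results do not use it.

Section 2 reviews related work. Section 3 states the problems, gives the reduction and derives the sharp bounds. Section 4 contains the extensions, and Section 5 discusses what remains open. The appendix lists the notation.

## 2 Background

CCA is due to Hotelling [9]. Kettenring [11] compared five extensions to several views: SUMCOR and MAXVAR, which go back to Horst [8], GENVAR, which goes back to Steel [25], and SSQCOR and MINVAR. MAXVAR and MINVAR optimize an extreme eigenvalue of $R$ and reduce to eigenvalue problems. SSQCOR appears as the factorial scheme of regularized generalized CCA [26], where it is optimized by local iterations. For Gaussian data, $-\frac12\ln\det R$ is the total correlation of the chosen variates, so GENVAR maximizes their shared information.

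The closest earlier work is [23], whose $2/\pi$ bound rests on a theorem of Nesterov [18]. Briët, Regev and Saket [5] proved that $2/\pi$ is optimal for positive semidefinite quadratic maximization over signs. We know of no earlier NP-hardness result for SSQCOR or GENVAR, even for exact optimization.

Hardness is known for related volume problems. Çivril and Magdon-Ismail [6], Ohsaka [19], and Ipsen and Saibaba [10] treat the selection of columns from a finite list. Peregudin [21] finds sharp thresholds for choosing one subspace that retains volume from several matrices. In MCCA each view ranges over a whole sphere, and the determinant is minimized.

Our reduction starts from projection games [2, 3, 22]. It borrows multi-prover agreement tests from Feige [7] and the smoothing of games from Khot [13]. It also uses orthogonal matrices built from polynomial character sums, as in constructions of low-correlation sequences and mutually unbiased bases [1, 27]. The new step is Proposition 3.3. It gives an orthogonal change of basis after which linear combinations of labels do essentially no better than random choices of labels. The spectrum is preserved exactly, which is what makes the thresholds sharp.

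## 3 The SSQCOR and GENVAR optimization problems

We use the block notation of [23]. Let $C$ be a covariance matrix with $m$ views of dimensions $n_1,\dots,n_m$ and positive definite diagonal blocks. Whitening each view gives
$$A^{(i,j)}=\big(C^{(i,i)}\big)^{-1/2}C^{(i,j)}\big(C^{(j,j)}\big)^{-1/2}.$$
An *instance* is therefore a matrix $A\succeq0$ with $A^{(i,i)}=I$. All our hard instances are rational and already whitened.

A vector $x$ is *feasible* if $\|x^{(i)}\|=1$ for all $i$. Its correlation matrix $R(x)$ has entries $x^{(i)T}A^{(i,j)}x^{(j)}$. The two problems, over feasible $x$, are
$$\text{maximize}\quad S(x):=\tfrac1m\|R(x)\|_F^2=1+\tfrac1m\|R(x)-I\|_F^2,\tag{SSQCOR}$$
$$\text{minimize}\quad D(x):=\big(\det R(x)\big)^{1/m}.\tag{GENVAR}$$

We include the diagonal in $S$, as [23] does for its $2/\pi$ bound. An approximation for the off-diagonal sum $S-1$ is also one for $S$, so our lower bounds apply to both. They hold even for estimating the optimal value.

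We write $\operatorname{spec}(M)$ for the uniform distribution on the eigenvalues of a symmetric matrix $M$, counted with multiplicity. Thus $\operatorname{spec}(R(x))$ has mean $1$ and variance $S(x)-1$.

### 3.1 The reduction

The coordinate vectors of a view will represent the labels of a vertex in a constraint system. The difficulty is that a view may choose any unit vector, and cross terms between labels may then create large correlations. We represent each vertex by many views, arranged so that these cross terms nearly cancel.

**Two families of orthogonal matrices.** Let $\mathbb F$ be the field of order $Q=2^q$, where $3\nmid q$, and let $\chi(y)=(-1)^{\operatorname{Tr}y}$. Weil's bound [15, Theorem 5.38] states that $|\sum_y\chi(g(y))|\le(d-1)\sqrt Q$ for every $g\in\mathbb F[y]$ of odd degree $d$. For $c\in\mathbb F$, define the rational symmetric matrix
$$G_c(r,r'):=\frac1Q\sum_{y\in\mathbb F}\chi\big(cy^7+(r+r')y\big),\qquad r,r'\in\mathbb F.$$
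Below, $\circ$ is the entrywise product and $J_Q$ is the all-ones matrix.

**Lemma 3.1.** *We have $G_0=I$ and $G_cG_{c'}=G_{c+c'}$, so each $G_c$ is orthogonal. If $c,c'\neq0$, then $G_c$ has zero diagonal and*
$$\Big\|G_c\circ G_{c'}-\mathbf 1[c=c']\,\frac{J_Q}{Q}\Big\|_2\le\frac6{\sqrt Q}.$$

*Proof.* The characters $r\mapsto\chi(yr)$ are eigenvectors of $G_c$ with eigenvalues $\chi(cy^7)$. This proves the first claim. Since $3\nmid q$, we have $7\nmid Q-1$, so $y\mapsto y^7$ permutes $\mathbb F$. Hence the diagonal vanishes for $c\ne0$.

The entries of $G_c\circ G_{c'}$ depend only on $r+r'$. The character $r\mapsto\chi(zr)$ is therefore an eigenvector, and its eigenvalue is
$$\frac1Q\sum_y\chi\big(cy^7+c'(y+z)^7\big).$$
If $c\ne c'$, the polynomial has degree $7$ and Weil's bound applies. If $c=c'$ and $z=0$, the eigenvalue is $1$, which accounts for $J_Q/Q$.

If $c=c'$ and $z\ne0$, the polynomial is $czy^6+cz^2y^5+\cdots$. Since $\chi(v^2)=\chi(v)$, we may replace $czy^6$ by $\sqrt{cz}\,y^3$. The result has degree $5$, so the eigenvalue has modulus at most $4/\sqrt Q$. ∎

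**Lemma 3.2.** *For even $d$, a rational orthogonal $d\times d$ matrix whose squared entries are at most $9/d$ can be computed in time polynomial in $d$.*

*Proof.* Let $K$ be the Hartley matrix of order $d'=d/2$, with entries $(\cos\frac{2\pi ab}{d'}+\sin\frac{2\pi ab}{d'})/\sqrt{d'}$. It is symmetric and orthogonal, and its entries have modulus at most $2/\sqrt d$. The matrix
$$Y=\begin{pmatrix}0&K\\-K&0\end{pmatrix}$$
is skew-symmetric with $Y^2=-I$, so $2(I-Y)^{-1}-I=Y$.

Round $Y$ to a rational skew-symmetric $Y'$ with $\|Y-Y'\|_2\le1/(2\sqrt d)$. The Cayley transform $H=2(I-Y')^{-1}-I$ is rational and orthogonal. Both inverses have norm at most $1$, so $\|H-Y\|_2\le1/\sqrt d$. ∎

**Test systems.** A *test system* with $k$ slots and $n$ labels has finite sets $T$ of tests, $U$ of vertices and $\Sigma$ of symbols. For each test $t$ and slot $s\in[k]$, it specifies a vertex $u(t,s)$ and a map $\pi_{t,s}:[n]\to\Sigma$. For fixed $s$, the classes $T_{s,u}=\{t:u(t,s)=u\}$ partition $T$.

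Rational orthogonal matrices $H_1,\dots,H_k\in\mathbb R^{T\times T}$ are called *$L$-flat* if each $H_s$ is block diagonal for this partition, with $H_s(t,j)^2\le L/|T_{s,u}|$ for $t,j\in T_{s,u}$.

Fix a rational $k\times k$ correlation matrix $\Gamma$. For each test, define
$$B_t\big((s,a),(s',a')\big):=\Gamma(s,s')\,\mathbf 1\big[\pi_{t,s}(a)=\pi_{t,s'}(a')\big].$$
If $\Gamma$ is the Gram matrix of $v_1,\dots,v_k$, then $B_t$ is the Gram matrix of the vectors $v_s\otimes e_{\pi_{t,s}(a)}$. Thus $B_t$ is a correlation matrix.

A *mixed labeling* $\mu$ assigns a probability vector $\mu_{s,u}$ on $[n]$ to each pair $(s,u)$. Its score is
$$\Psi(\mu):=\frac1{k|T|}\sum_{t}\ \sum_{(s,a)\ne(s',a')}B_t\big((s,a),(s',a')\big)^2\,\mu_{s,u(t,s)}(a)\,\mu_{s',u(t,s')}(a').$$

**Proposition 3.3.** *Given a test system, $L$-flat matrices, $\Gamma$ and $\varepsilon>0$, one can compute a rational instance $A$ with views of dimension $n$, in time polynomial in the input size and $1/\varepsilon$, such that the following hold for some integer $Q$.*

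1. *$A$ is orthogonally similar to $\bigoplus_tB_t\otimes I_Q$.*
2. *For every $\phi:U\to[n]$, some feasible $x$ has $R(x)$ orthogonally similar to $\bigoplus_t\Gamma_t\otimes I_Q$. Here $\Gamma_t$ is the principal submatrix of $B_t$ on the indices $(s,\phi(u(t,s)))$, $s\in[k]$.*
3. *Every feasible $x$ satisfies $S(x)\le1+2L^2\max_\mu\Psi(\mu)+\varepsilon$. The factor $2$ can be omitted if all $\pi_{t,s}$ are injective.*

*Proof.* Take the least $Q=2^q$ with $3\nmid q$ such that
$$Q>(kn|T|)^3\qquad\text{and}\qquad 24n^4k|T|\le\varepsilon\sqrt Q.$$
Choose an injection $\theta:T\times[k]\times[n]\to\mathbb F$ under which different two-element subsets have different sums. This can be done greedily, since each new value need only avoid the sums of three earlier values, with repetitions allowed.

The views are the triples $i=(s,j,r)\in[k]\times T\times\mathbb F$, so $m=k|T|Q$. For $i'=(s',j',r')$ and $a,a'\in[n]$, set
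$$A^{(i,i')}(a,a'):=\sum_{t}H_s(t,j)H_{s'}(t,j')\,B_t\big((s,a),(s',a')\big)\,G_{\theta(t,s,a)+\theta(t,s',a')}(r,r').\tag{1}$$

*Part 1.* For each $(s,a)$, the matrix
$$O_{s,a}=\Big(\bigoplus_tG_{\theta(t,s,a)}\Big)(H_s\otimes I_Q)$$
is orthogonal. Let $O=\bigoplus_{s,a}O_{s,a}$. By Lemma 3.1, equation (1) says that $A=O^T(\bigoplus_tB_t\otimes I_Q)O$, up to the ordering of coordinates. In particular, $A\succeq0$.

If $(s,a)=(s',a')$, then (1) equals $\mathbf 1[j=j',\,r=r']$. If $i=i'$ and $a\neq a'$, it vanishes, because $G_c$ has zero diagonal for $c\ne0$. Hence $A^{(i,i)}=I$.

*Part 2.* Put $a_{t,s}=\phi(u(t,s))$ and $x^{(s,j,r)}=e_{a_{j,s}}$. Whenever $H_s(t,j)\ne0$, we have $a_{j,s}=a_{t,s}$. The $(i,i')$ entry of $R(x)$ is therefore
$$\sum_tH_s(t,j)H_{s'}(t,j')\,\Gamma_t(s,s')\,G_{\theta(t,s,a_{t,s})+\theta(t,s',a_{t,s'})}(r,r').$$
The similarity follows as in part 1, using the orthogonal matrices $(\bigoplus_tG_{\theta(t,s,a_{t,s})})(H_s\otimes I_Q)$.

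*Part 3.* Order the pairs $(s,a)$ lexicographically and expand $R(x)$ using (1). The terms with $(s,a)=(s',a')$ sum to $I$. Thus $R(x)-I=Z+Z^T$, where $Z$ collects the terms with $(s,a)<(s',a')$.

Fix $(s,j)$ and $(s',j')$, and let $Z_0$ be the corresponding $Q\times Q$ submatrix of $Z$. Write $y_a(r)=x^{(s,j,r)}(a)$ and $y'_{a'}(r')=x^{(s',j',r')}(a')$. Then
$$Z_0(r,r')=\sum_\omega b_\omega\,y_a(r)\,y'_{a'}(r')\,G_{c_\omega}(r,r').$$
Here $\omega=(t,a,a')$ ranges over the triples with $(s,a)<(s',a')$, and
$$b_\omega=H_s(t,j)H_{s'}(t,j')B_t\big((s,a),(s',a')\big),\qquad c_\omega=\theta(t,s,a)+\theta(t,s',a').$$
By the choice of $\theta$, the elements $c_\omega$ are nonzero and distinct. Cauchy–Schwarz in $t$ gives $\sum_\omega|b_\omega|\le n^2$.

Expanding the square, with $\tilde\omega=(\tilde t,\tilde a,\tilde a')$, gives
$$\|Z_0\|_F^2=\sum_{\omega,\tilde\omega}b_\omega b_{\tilde\omega}\,(y_a\circ y_{\tilde a})^T\big(G_{c_\omega}\circ G_{c_{\tilde\omega}}\big)(y'_{a'}\circ y'_{\tilde a'}).$$
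The vectors on both sides have norm at most $\sqrt Q$. Define the probability vectors $p_{s,j}(a)=\frac1Q\sum_rx^{(s,j,r)}(a)^2$. Lemma 3.1 yields
$$\|Z_0\|_F^2\le Q\sum_\omega b_\omega^2\,p_{s,j}(a)\,p_{s',j'}(a')+6n^4\sqrt Q.\tag{2}$$

Let $\mu_{s,u}$ be the average of $p_{s,j}$ over $j\in T_{s,u}$. By flatness,
$$\sum_jH_s(t,j)^2\,p_{s,j}(a)\le L\,\mu_{s,u(t,s)}(a).$$
Summing (2) over all $(k|T|)^2$ submatrices, we obtain
$$\frac1m\|Z\|_F^2\le\frac{L^2}2\Psi(\mu)+\frac{6n^4k|T|}{\sqrt Q}\le\frac{L^2}2\Psi(\mu)+\frac\varepsilon4.$$
The bound follows from $\|Z+Z^T\|_F^2\le4\|Z\|_F^2$. If all maps are injective, then $Z$ is supported on $s<s'$, so $\|Z+Z^T\|_F^2=2\|Z\|_F^2$. ∎

### 3.2 NP-hardness

**Projection games.** A *projection game* $\mathcal G$ is a bipartite multigraph $(U,W,E)$ without isolated vertices, together with a map $\pi_e:[n]\to\Sigma$ for each edge. Write $u(e)\in U$ and $w(e)\in W$ for the endpoints of $e$. A labeling $\phi$ sends $U$ to $[n]$ and $W$ to $\Sigma$. It satisfies $e$ if $\pi_e(\phi(u(e)))=\phi(w(e))$. The value $\operatorname{val}(\mathcal G)$ is the largest fraction of edges satisfied by a labeling.

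Let $\sigma(\mathcal G)\le1$ be the maximum, over $u\in U$ and $a\ne a'$, of the fraction of edges at $u$ with $\pi_e(a)=\pi_e(a')$. The game is *unique* if all its maps are bijections, and then $\sigma(\mathcal G)=0$.

**Proposition 3.4.** *Let $\mathcal G$ be a projection game with $n$ labels and value $v$. Let $\Gamma$ be a rational $k\times k$ correlation matrix, and put $\gamma=\frac1k\|\Gamma-I\|_F^2$. In time polynomial in the input size and $1/\varepsilon$, one can compute an instance $A$ with views of dimension $n$ such that:*

1. *Some feasible $x$ has $S(x)\ge1+\gamma v^2/4$ and has $\operatorname{spec}(R(x))$ within total variation distance $2k(1-v)$ of $\operatorname{spec}(\Gamma)$.*
2. *Every feasible $x$ has $S(x)\le1+324\,(\gamma v+\sigma(\mathcal G))+\varepsilon$.*
3. *If $\mathcal G$ is unique, then $\operatorname{spec}(A)=\operatorname{spec}(\Gamma)$.*

*Proof.* Let $\mathbb K$ be the smallest field of characteristic two with $|\mathbb K|\ge\max\{|E|,k\}$. Fix distinct $\zeta_1,\dots,\zeta_k\in\mathbb K$. For each $w\in W$, choose a map $g_w$ from $\mathbb K$ onto the edges at $w$ whose fibers differ in size by at most one.

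The tests are the triples $t=(e,\xi,\eta)\in E\times\mathbb K^2$. With $w=w(e)$, slot $s$ receives the edge
$$e(t,s)=g_w(\xi+\zeta_s\eta).$$
We let $u(t,s)$ be its endpoint in $U$ and $\pi_{t,s}$ its map. For a uniformly random test:

- each $e(t,s)$ takes every value with probability between $1/(2|E|)$ and $2/|E|$;
- given $w$, the edges in any two different slots are independent and identically distributed.

Every class $T_{s,u}$ has size divisible by $|\mathbb K|$, hence even. Lemma 3.2 supplies $9$-flat matrices, and we apply Proposition 3.3.

For part 1, take an optimal labeling. If it satisfies both $e(t,s)$ and $e(t,s')$, then $\Gamma_t(s,s')=\Gamma(s,s')$. By conditional independence and Jensen's inequality, this event has probability at least $(v/2)^2$. Since $S(x)-1=\frac1k\mathbb E_t\|\Gamma_t-I\|_F^2$, the first claim follows. A union bound gives $\Gamma_t=\Gamma$ with probability at least $1-2k(1-v)$, which proves the second.

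For part 2, fix a mixed labeling $\mu$. Let $\rho_{s,w}$ be the law of $\pi_{t,s}(a)$ given $w$, where $a$ is drawn from $\mu_{s,u(t,s)}$. An ordered pair of slots $s\ne s'$ contributes
$$\frac{\Gamma(s,s')^2}{k}\;\mathbb E_w\sum_{b\in\Sigma}\rho_{s,w}(b)\,\rho_{s',w}(b)$$
to $\Psi(\mu)$. Label each $u$ according to $\mu_{s,u}$ and each $w$ according to $\rho_{s',w}$, all independently. The expectation above is the probability that this labeling satisfies $e(t,s)$, so it is at most $2v$.

For each slot $s$, the terms with $s'=s$ and $a\ne a'$ contribute at most $2\sigma(\mathcal G)/k$. Hence $\Psi(\mu)\le2\gamma v+2\sigma(\mathcal G)$, and part 2 follows with $L=9$.

For part 3, note that in a unique game each $B_t$ is permutation-similar to $\Gamma\otimes I_n$. ∎

We use two known hardness results. Edge weights in the cited results can be replaced by multiplicities, with an arbitrarily small change in value.

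**Theorem 3.5** (PCP theorem and parallel repetition [2, 3, 22]). *Given a 3SAT formula of size $\nu$ and an integer $\ell\ge1$, one can compute in time $\nu^{O(\ell)}$ a projection game with $2^{O(\ell)}$ labels. Its value is $1$ if the formula is satisfiable, and at most $2^{-\ell}$ otherwise.*

**Theorem 3.6** (Unique Games Theorem [20], conjectured in [12]). *For every $\delta\in(0,1/2)$ there is an $n$ for which it is NP-hard to distinguish unique games with $n$ labels and value at least $1-\delta$ from those with value at most $\delta$.*

Our main hardness result follows.

**Theorem 3.7.** *Fix a rational correlation matrix $\Gamma$ and $\varepsilon>0$. There are two deterministic polynomial-time reductions from 3SAT to instances with views of constant dimension. Under both, an unsatisfiable formula gives*
$$\|R(x)-I\|_F^2\le\varepsilon m\qquad\text{for every feasible }x.$$

*(a) Under the first, a satisfiable formula gives a feasible $x$ with $\operatorname{spec}(R(x))=\operatorname{spec}(\Gamma)$.*

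*(b) Under the second, $\operatorname{spec}(A)=\operatorname{spec}(\Gamma)$ always holds. A satisfiable formula gives a feasible $x$ with $\operatorname{spec}(R(x))$ within total variation distance $\varepsilon$ of $\operatorname{spec}(A)$.*

*Proof.* For (b), apply Proposition 3.4 with error $\varepsilon/2$ to the games of Theorem 3.6. Choose $\delta$ so that $2k\delta\le\varepsilon$ and $324\gamma\delta\le\varepsilon/2$.

For (a), take a game from Theorem 3.5 and smooth it, following [13]. Fix an integer $M$. The new game has label set $[n]^M$ and one edge for each $(e_1,\dots,e_M,i)\in E^M\times[M]$. This edge joins
$$\big(u(e_1),\dots,u(e_M)\big)\qquad\text{to}\qquad\big(i;\,u(e_1),\dots,u(e_{i-1}),w(e_i),u(e_{i+1}),\dots,u(e_M)\big).$$
Its map applies $\pi_{e_i}$ in coordinate $i$ and keeps the other coordinates.

Product labelings show that the value does not decrease. Conditioning on $i$ and on all edges other than $e_i$ shows that it does not increase. Two distinct labels can have the same image only if they differ in coordinate $i$ alone. Since $i$ is uniform given the left endpoint, the new game has $\sigma\le1/M$.

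Now choose constants $\ell$ and $M$ with $324(\gamma2^{-\ell}+1/M)\le\varepsilon/2$, and apply Proposition 3.4 with error $\varepsilon/2$. ∎

With $\Gamma=J_k$, part (a) separates $\max S\ge k$ from $\max S\le1+\varepsilon$. Thus SSQCOR is NP-hard to approximate within any constant, independently of Theorem 3.6.

### 3.3 Sharp global bounds

Let $0\le\alpha<1<\beta$, and let $f$ be continuous and convex on $[\alpha,\beta]$. Consider maximizing
$$F(x):=\tfrac1m\operatorname{trace}f(R(x)).$$
SSQCOR is the case $f(\lambda)=\lambda^2$. For $\alpha>0$, GENVAR corresponds to $f(\lambda)=-\ln\lambda$, since then $F=-\ln D$. Let $\bar f$ be the affine function that agrees with $f$ at $\alpha$ and $\beta$.

**Proposition 3.8.** *If $\alpha I\preceq A\preceq\beta I$, then $f(1)\le F(x)\le\bar f(1)$ for every feasible $x$.*

*Proof.* We have $R(x)=X^TAX$, where $X=\operatorname{diag}(x^{(1)},\dots,x^{(m)})$ has orthonormal columns. So $\operatorname{spec}(R(x))$ is supported on $[\alpha,\beta]$ and has mean $1$. Apply Jensen's inequality and $f\le\bar f$. ∎

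**Theorem 3.9.** *Fix $\alpha,\beta,f$ as above, with $f$ not affine, and fix $0<\delta<(\bar f(1)-f(1))/2$. For instances with $\alpha I\preceq A\preceq\beta I$, it is NP-hard to distinguish*
$$\max_xF(x)\ge\bar f(1)-\delta\qquad\text{from}\qquad\max_xF(x)\le f(1)+\delta.$$

*Proof.* By continuity, we may shrink the interval slightly and assume that $\alpha,\beta$ are rational. Put $\Delta=\max f-\min f$.

Let $k$ be a power of two. Choose rational $\lambda_1,\dots,\lambda_k\in[\alpha,\beta]$ with mean $1$, all but at most one of them endpoints. With a Hadamard matrix $H$ of order $k$, set
$$\Gamma=\tfrac1kH\operatorname{diag}(\lambda_1,\dots,\lambda_k)H^T.$$
This is a rational correlation matrix with eigenvalues $\lambda_1,\dots,\lambda_k$. Hence $\frac1k\operatorname{trace}f(\Gamma)\ge\bar f(1)-\Delta/k$.

Apply Theorem 3.7(b). The instance satisfies $\alpha I\preceq A\preceq\beta I$. In the satisfiable case,
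$$\max F\ge\bar f(1)-\Delta/k-\varepsilon\Delta.$$
For the other case, continuity gives a constant $c$ with $f(\lambda)\le f(1)+\delta/2+c(\lambda-1)^2$ on $[\alpha,\beta]$. Thus $\max F\le f(1)+\delta/2+c\varepsilon$. Take $k$ large and $\varepsilon$ small. ∎

**Corollary 3.10.** *Fix $\beta,h>1$. In each row below, every feasible point is within the stated factor of the optimum, and approximation within any smaller constant factor is NP-hard.*

| Criterion | Instances | Factor |
|---|---|---|
| SSQCOR | $\lVert A\rVert_2\le\beta$ | $\beta$ |
| SSQCOR | condition number of $A$ at most $h$ | $\dfrac{(h+1)^2}{4h}$ |
| GENVAR | condition number of $A$ at most $h$ | $\dfrac{(h-1)\,h^{1/(h-1)}}{e\ln h}$ |

*Proof.* For spectra in $[\alpha,\beta]$, Proposition 3.8 and Theorem 3.9 give the exact factors
$$\alpha+\beta-\alpha\beta\qquad\text{and}\qquad\alpha^{-\frac{\beta-1}{\beta-\alpha}}\,\beta^{-\frac{1-\alpha}{\beta-\alpha}}$$
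for SSQCOR and GENVAR respectively. The first row is the case $\alpha=0$.

An instance $A\ne I$ has condition number at most $h$ exactly when its spectrum lies in $[\alpha,h\alpha]$ for some $\alpha\in(1/h,1)$. With $\beta=h\alpha$, the first expression is largest at $\alpha=(h+1)/(2h)$, and the second at $\alpha=\ln h/(h-1)$. Substitution gives the other two rows. ∎

The last two factors are the classical Kantorovich constant and Specht's ratio [24]. The new content of the corollary is the matching hardness.

## 4 Extensions

We now replace the condition number by other parameters of the problem: the amount of regularization, the number of views and their dimension.

### 4.1 Regularized covariances

The shrinkage estimator used in [23] replaces a covariance matrix $A$ by $A_\kappa=(1-\kappa)A+\kappa I$. If $A$ is an instance, then so is $A_\kappa$, and every feasible point has $\kappa\le D(x)\le1$.

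**Theorem 4.1.** *Fix $\delta\in(0,1)$. Let $\kappa=\kappa(m)\in(0,1/2]$ be rational and computable in time polynomial in $m$. On instances of the form $A_\kappa$, it is NP-hard to approximate $\min D$ within $\kappa^{-(1-\delta)}$. In particular, GENVAR is NP-hard to approximate within $2^{m^c}$ for every fixed $c$, even on positive definite inputs.*

*Proof.* Apply Theorem 3.7(a) with $\Gamma=J_k$, and then shrink. This replaces $R(x)$ by $(1-\kappa)R(x)+\kappa I$.

In the satisfiable case, for some $x$ a fraction $1-1/k$ of the eigenvalues equal $\kappa$, and the others are at most $k$. Therefore
$$D(x)\le\kappa^{1-1/k}k^{1/k}\le\kappa^{\,1-(1+\log_2k)/k}.$$

In the unsatisfiable case, the eigenvalues always have mean $1$ and variance at most $\varepsilon$. For every $\lambda\ge\kappa$,
$$\ln\lambda\ge(\lambda-1)-4\ln(1/\kappa)\,(\lambda-1)^2.$$
For $\lambda\ge1/2$ this follows from $\ln\lambda\ge(\lambda-1)-(\lambda-1)^2$. For $\lambda<1/2$, the right side is at most $\ln\kappa$. Averaging gives $D(x)\ge\kappa^{4\varepsilon}$.

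Choose $k$ and $\varepsilon$ with $(1+\log_2k)/k+4\varepsilon<\delta$. For the last claim, take $\delta=1/2$ and $\kappa=4^{-m^c}$, with $c$ a positive integer. ∎

### 4.2 The number and dimension of the views

**Upper bounds.** Two eigenvector methods give guarantees for SSQCOR with no assumption on the spectrum. Let $n=\max_in_i$.

**Proposition 4.2.** *Taking each $x^{(i)}$ to be a unit leading eigenvector of $(A^2)^{(i,i)}$ approximates SSQCOR within $n$. Normalizing the blocks of a leading eigenvector of $A$, with arbitrary unit vectors in place of zero blocks, approximates it within $\sqrt m$.*

*Proof.* Write $A^{(i,j)}=V_i^TV_j$, where each $V_i$ has orthonormal columns. Put
$$P=\sum_iV_iV_i^T,\qquad Y(x)=\sum_iV_ix^{(i)}x^{(i)T}V_i^T.$$
Then $0\preceq Y(x)\preceq P$ and $\|Y(x)\|_F=\|R(x)\|_F$. Also $V_i^TPV_i=(A^2)^{(i,i)}$.

Let $x^*$ be optimal. The first method maximizes $\langle Y(x),P\rangle$, and a largest eigenvalue is at least the mean eigenvalue. Hence
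$$\langle Y(x),P\rangle\ge\langle Y(x^*),P\rangle\ge\|Y(x^*)\|_F^2,\qquad\langle Y(x),P\rangle\ge\|P\|_F^2/n.$$
Multiplying these and applying Cauchy–Schwarz gives $\|Y(x)\|_F^2\ge\|Y(x^*)\|_F^2/n$.

For the second method, let $\lambda=\|A\|_2$, and let $z$ list the block norms of the unit eigenvector. Then $\|z\|=1$ and $z^TR(x)z=\lambda$. So $S(x)\ge\max\{1,\lambda^2/m\}\ge\lambda/\sqrt m$, while $S(x^*)\le\lambda$. ∎

**Lower bounds.** We need the following result of Khot, Kindler, Mossel and O'Donnell, which relies on [17] and on Theorem 3.6.

**Theorem 4.3** ([14]). *Fix $n\ge2$, $\rho\in(0,1)$ and $\delta>0$. There is a polynomial-time reduction from 3SAT to systems of equations $z_u-z_v=c$ over $\mathbb Z_n$, with $u\ne v$, with the following property. The largest satisfiable fraction of equations is at least $\rho-\delta$ for satisfiable formulas, and at most $n^{-(1-\rho)/(1+\rho)}+\delta$ otherwise.*

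**Theorem 4.4.**

*(a) There is $c>0$ such that, for every sufficiently large fixed $n$, SSQCOR with views of dimension $n$ is NP-hard to approximate within $cn/\ln^2n$.*

*(b) For every $\delta\in(0,1)$, no polynomial-time algorithm approximates SSQCOR within $2^{(\log m)^{1-\delta}}$, unless NP has quasi-polynomial-time algorithms.*

*Proof.* For (a), take $\rho=1/\ln n$ in Theorem 4.3. Since $n^{-(1-\rho)/(1+\rho)}\le e^2/n$, we get a gap between $1/(2\ln n)$ and $8/n$.

Make a left and a right copy of each variable, and use the left copy for the first variable of each equation and the right copy for the second. This gives a unique game whose value is no smaller. Its value is at most four times larger, as one sees by giving each variable one of its two labels at random.

Apply Proposition 3.4 with $\Gamma=J_n$ and $\varepsilon=1$, so that $\gamma=n-1$. The two cases give
$$\max S\ge\frac{n-1}{16\ln^2n}\qquad\text{and}\qquad\max S\le2+324\cdot32.$$

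For (b), apply Proposition 3.4 directly to the games of Theorem 3.5, with $\Gamma=J_k$, $k=2^\ell$ and $\varepsilon=1$. Using only $\sigma\le1$, the two cases give $\max S\ge2^\ell$ and $\max S\le650$. The running time and $m$ are at most $\nu^{O(\ell)}$.

Take $\ell=\lceil(\log\nu)^{1/\delta}\rceil$. Then the reduction is quasi-polynomial and $(\log m)^{1-\delta}=O(\ell^{1-\delta^2})=o(\ell)$. The claimed approximation would therefore separate the two cases. ∎

### 4.3 Two-dimensional views

Both criteria are constant when all views are one-dimensional. The next dimension is already hard.

**Proposition 4.5.** *There is $c>1$ such that SSQCOR and GENVAR are NP-hard to approximate within $c$ when every view has dimension two.*

*Proof.* Take a cubic graph with $\nu$ vertices, adjacency matrix $M$ and maximum cut size $\mathrm{mc}$. It is NP-hard to estimate $\mathrm{mc}/\nu$ within some fixed additive error [4].

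Build a test system with $k=n=2$ as follows. Each ordered pair of adjacent vertices gives a test whose two maps are the identity and the swap. Each vertex gives $13$ tests with that vertex in both slots and identity maps. All classes have size $16$, so normalized Hadamard matrices are rational and give $L=1$. Let $\Gamma(1,2)=\tau$, a rational number in $(0,1/2]$.

Describe a mixed labeling by its biases $y,z\in[-1,1]^\nu$ in the two slots. Then
$$\Psi=\tau^2\Big(\frac12+\frac{y^T(13I-M)z}{32\nu}\Big).$$
Since $13I-M\succeq0$, the maximum is attained with $y=z\in\{\pm1\}^\nu$. It equals
$$\psi=\tau^2\Big(\frac{13}{16}+\frac{\mathrm{mc}}{8\nu}\Big).$$
Parts 2 and 3 of Proposition 3.3, with $\varepsilon=\tau^3$, give $\psi\le\max S-1\le\psi+\tau^3$.

By part 1, the eigenvalues of $A$, and hence those of $R(x)$, lie in $[1-\tau,1+\tau]$. Taylor expansion gives
$$\Big|\ln D(x)+\frac{S(x)-1}2\Big|\le\tau^3.$$
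Approximating either optimum within $1+\tau^3$ thus determines $\mathrm{mc}/\nu$ up to $O(\tau)$. Take $\tau$ to be a small constant. ∎

## 5 Discussion

Kettenring's five criteria fall into three groups. MAXVAR and MINVAR are eigenvalue problems. SUMCOR is NP-hard but, with the diagonal included, has a constant factor relaxation [23]. SSQCOR and GENVAR have no constant factor approximation unless P = NP. For these two, at a given condition number, no polynomial-time relaxation or local method has a better worst-case constant than an arbitrary feasible point.

Two gaps remain for SSQCOR. In terms of the view dimension, our bounds differ by a factor of order $\log^2n$. In terms of the number of views, they are $2^{(\log m)^{1-\delta}}$ and $\sqrt m$. Proposition 3.4 has polynomial overhead, so the Projection Games Conjecture [16] would give hardness within $m^c$ for some $c>0$. We do not know whether the exponent $1/2$ is optimal. Our instances also have very many views, and it would be useful to know which assumptions on the data rule out their behavior.

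## A Notation

- $[n]=\{1,\dots,n\}$, and $\mathbf 1[\cdot]$ is the indicator of a condition.
- $x^{(i)}$ and $A^{(i,j)}$ are blocks indexed by views, while $x(a)$ and $M(a,b)$ are single entries.
- $e_a$ is a coordinate vector. $I_k$ and $J_k$ are the identity and all-ones matrices of order $k$.
- $\circ$, $\otimes$ and $\oplus$ are the entrywise product, Kronecker product and direct sum.
- $\|\cdot\|_2$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\langle M,M'\rangle=\operatorname{trace}(M^TM')$.
- $M\preceq M'$ means that $M'-M$ is positive semidefinite. A correlation matrix is positive semidefinite with unit diagonal.
- $\operatorname{Tr}$ is the field trace from $\mathbb F$ to $\mathbb F_2$.
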